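# Size accuracy of the self-normalized jump test at all significance levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jump tests are applied to thousands of trading days at once, so their $p$-values must have small relative error far into the tail. Ma and Chan (2026) normalize the bipower jump estimator by the spread of $\ell$ lag-augmented multipower variations. They prove a Student-$t$ limit for fixed $\ell$ and, guided by simulations, cap $\ell$ at $M^{1/3}$, where $M$ is the number of returns. We show that the exponent $1/3$ marks a phase transition. In the absence of leverage, we expand the null density of the unthresholded statistic, with a relative error bound that holds on the whole real line. For the recommended order $n=3$, the ratio of true to nominal size tends to one uniformly over all levels in $(0,1)$ and all $\ell\le M^q$ if and only if $q<1/3$. At the critical exponent the distortion is explicit, and for $n=3$ it is conservative. Multiple-testing procedures therefore remain asymptotically valid however many days are tested. For fixed $\ell$, accuracy at all levels also holds under leverage.

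## 1 Introduction

### 1.1 Motivation

A jump test is rarely used only once. When $N$ days are screened, the procedures of Bonferroni, Benjamini and Hochberg (1995), and Benjamini and Yekutieli (2001) compare $p$-values with levels of order $1/N$. Their validity depends on the ratio of true to nominal size at those levels. A central limit theorem does not control this ratio.

Existing results control the error on a restricted range. Dovonon et al. (2019) obtain bootstrap refinements of the test of Barndorff-Nielsen and Shephard (2006) at a fixed level. Djellout et al. (2016) prove moderate deviation principles for bipower variation on the logarithmic scale. Bajgrowicz et al. (2016) remove spurious detections under a condition tying $N$ to the sampling frequency.

Such restrictions appear even for the Studentized mean of $M$ independent observations. There the normal approximation has vanishing relative error for critical values of order $o(M^{1/6})$ (Jing et al., 2003). This permits $\log N=o(M^{1/3})$, and the bootstrap extends the range to $\log N=o(M^{1/2})$ (Fan et al., 2007).

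Ma and Chan (2026) report small relative size errors for a self-normalized jump test. They also find that accuracy deteriorates when the normalizer has too many components, and they select the cap $M^{1/3}$ by simulation (their Sect. S1). We ask how far into the tail the $p$-values of this test can be trusted, and whether the exponent $1/3$ is special. The two questions turn out to have a common answer: the $p$-values are accurate at every level, up to the point where the number of components reaches order $M^{1/3}$.

Our approach uses two earlier ideas. First, in a sample of fixed size, the extreme tail of a $t$-statistic is governed by an integral of the joint density along a ray (Hotelling, 1961; Zholud, 2014). Second, densities can be approximated in relative terms by tilted Fourier inversion (Daniels, 1954).

Katsevich (2025) develops the second idea for sums of $M$ independent vectors of growing dimension $d$. He finds that the Gaussian density approximation generically requires $d^3/M\to0$. That theory does not cover our statistic, whose range of dependence grows with its dimension $\ell$. Even if blocks of returns were independent, there would be only about $M/\ell$ of them, and the condition would become $\ell^4/M\to0$. We reach $\ell\asymp M^{1/3}$ by using the lag structure and averaging over directions.

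### 1.2 Background

We observe $y_i=y^*(i/M)-y^*((i-1)/M)$ for $i=1,\ldots,M$. Under the null hypothesis of no price jumps,
$$
y^*(t)=y^*(0)+\int_0^t\mu^y_s\,ds+\int_0^t\sigma_s\,dW_s .
$$

**Assumption 1 (Price process).** The functions $\mu^y$ and $\sigma$ are deterministic and measurable. For some $A\ge1$:

1. (Bounds) $|\mu_t^y|\le A$ and $A^{-1}\le\sigma_t\le A$ on $[0,1]$.
2. (Volatility increments) $\int_0^{1-h}(\sigma_{t+h}-\sigma_t)^2dt\le Ah$ for all $h\in(0,1)$.

Random coefficients independent of $W$ are covered by conditioning on them. Almost every path of the Itô semimartingale volatility of Ma and Chan (2026), including its jumps, satisfies the conditions on $\sigma$ for some finite $A$; see Remark S1.

Write $v^{[r]}=\int_0^1\sigma_t^r\,dt$ and $\mu_p=\mathsf E|Z|^p$, where $Z\sim\mathrm N(0,1)$.

### 1.3 Review of the self-normalized test

Fix $n\ge3$. For $\ell\ge2$, put $\nu=\ell-1$, $L=\ell+2$, $K=(n-1)L$, and
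$$
\mathcal I_k=\{0\}\cup\{k+1+jL:0\le j\le n-2\},\qquad k=1,\ldots,\ell .
$$
The jump estimator and the lag-augmented $n$-power variations are
$$
\hat\theta=\sum_{i=1}^My_i^2-\mu_1^{-2}\sum_{i=1}^{M-1}|y_iy_{i+1}|,\qquad
Q_k=\mu_{2/n}^{-n}\sum_{i=1}^{M-K+1}\prod_{r\in\mathcal I_k}|y_{i+r}|^{2/n}.
$$
Let $\sigma_g^2=\pi^2/4+\pi-5$, $\eta=\mu_{4/n}/\mu_{2/n}^2$, and $\lambda_\perp=(\eta-1)(\eta^{n-1}-1)$. Let $\bar Q$ be the average of the $Q_k$. The optimally differenced statistic of Ma and Chan (2026), with their recommended bipower kernel, is
$$
T=\frac{\hat\theta}{\sigma_g\hat V},\qquad
\hat V^2=\frac1{\lambda_\perp\nu}\sum_{k=1}^\ell(Q_k-\bar Q)^2 .
$$
They prove that $T$ converges in law to $t_\nu$ for fixed $\ell$. We work with this unthresholded statistic and return to thresholding in Section 3.2.

Let $f_\nu$, $F_\nu$, and $t_{\nu,\alpha}$ denote the density, distribution function, and upper $\alpha$ quantile of $t_\nu$. The $p$-value and its worst relative size error are
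$$
\hat p=1-F_\nu(T),\qquad
\Delta_{M,\ell}=\sup_{0<\alpha<1}\left|\frac{\mathsf P(\hat p\le\alpha)}{\alpha}-1\right| .
$$

Our contributions are (i) an expansion of the density of $T$ on the whole real line, (ii) the exact order of $\Delta_{M,\ell}$, (iii) error control for arbitrarily many tests, and (iv) an extension to leverage. Section 2 presents the expansion and Section 3 its consequences. Section 4 treats leverage. All proofs are in the supplement.

## 2 Relative error of the Student-$t$ approximation

### 2.1 Failure of the normal calibration

The conventional test refers
$$
T_0=\frac{M^{1/2}\hat\theta}{\sigma_g(\hat v^{[4]})^{1/2}},\qquad
\hat v^{[4]}=\frac M{\mu_1^4}\sum_{i=1}^{M-3}|y_iy_{i+1}y_{i+2}y_{i+3}|,
$$
to the standard normal law. Its worst relative size error is infinite for every $M\ge4$.

To see this, consider the event that $1\le|y_1|\le2$ and $|y_i|\le\varepsilon$ for $i\ge2$. For small $\varepsilon$, it has probability at least $c_M\varepsilon^{M-1}$, and on it $T_0\ge c_M\varepsilon^{-3/2}$. The upper tail of $T_0$ is therefore at least polynomial.

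### 2.2 Uniform expansion

The statistic $T$ behaves differently because it depends only on the direction of an approximately Gaussian vector in $\mathbb R^\ell$. A small level corresponds to a small spherical cap. If the density of the direction is uniformly close to a constant, then every cap has nearly the right probability in relative terms.

To state the result, put $D(p)=p+2-2\mu_{p+1}/(\mu_1\mu_p)$ and
$$
\kappa_*=24\pi-72-\frac{\pi^2}4,\qquad
\tau_n=\frac{\eta D(4/n)-2D(2/n)}{\eta-1}+(n-1)\frac{\eta^{n-1}D(4/n)-2D(2/n)}{\eta^{n-1}-1}.
$$
Define
$$
\gamma_n=\frac{\kappa_*-3\sigma_g^2\tau_n}{6\sigma_g^3},\qquad
\beta_3=\gamma_n\frac{v^{[6]}}{(v^{[4]})^{3/2}}\frac{\nu^{3/2}}{M^{1/2}},\qquad
\beta_2=\frac{M}{2\lambda_\perp v^{[4]}}\sum_{k=1}^\ell(\mathsf EQ_k-\mathsf E\bar Q)^2 .
$$

**Theorem 1 (Uniform expansion).** *Suppose Assumption 1 holds, and fix $n\ge3$ and $c_0\ge1$. There are $C$ and $M_0$, depending only on $(n,A,c_0)$, such that the following statements hold whenever $M\ge M_0$ and $2\le\ell\le c_0M^{1/3}$.*

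*(i) (Density) The statistic $T$ has a density $f_T$. With $u(t)=t/(\nu+t^2)^{1/2}$,*
$$
\sup_{t\in\mathbb R}\left|\frac{f_T(t)}{f_\nu(t)}-\exp\{\beta_3u(t)^3-\beta_2u(t)^2\}\right|\le\frac{C\ell}{M^{1/2}} .
$$

*(ii) (Size) With $u_\alpha=u(t_{\nu,\alpha})$,*
$$
\sup_{0<\alpha\le1/2}\left|\frac{\mathsf P(\hat p\le\alpha)}{\alpha}-\exp(\beta_3u_\alpha^3-\beta_2u_\alpha^2)\right|\le\frac{C\ell}{M^{1/2}} .
$$

*(iii) (Volatility term) $0\le\beta_2\le C\ell^3/M$.*

The cubic term combines two effects. The constant $\kappa_*$ is the skewness of the numerator, an effect also present in the cumulant expansions of Dovonon et al. (2019). The constant $\tau_n$ measures how the self-normalizer moves with the numerator. Since $|u(t)|<1$, the correction stays bounded as $t\to\infty$.

The quadratic term arises because changing volatility separates the means of the $Q_k$. It vanishes for constant coefficients, but the order in (iii) is attained. For example, let the drift be zero, and let volatility change once, from $\sigma_-$ to $\sigma_+$, at a grid point more than $K$ steps from both ends. Counting summands gives
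$$
\beta_2=\frac{(\sigma_-^{2/n}\sigma_+^{2-2/n}-\sigma_-^2)^2}{24\lambda_\perp v^{[4]}}\,\frac{\ell^3-\ell}{M}.
$$
Thus skewness and changing volatility both become visible at $\ell\asymp M^{1/3}$.

## 3 Consequences for jump testing

### 3.1 Choice of $n$ and $\ell$

Evaluating the closed forms gives $\kappa_*\approx0.931$ and the following values.

| $n$ | 3 | 4 | 5 |
|---|---|---|---|
| $\tau_n$ | 0.678 | 0.479 | 0.341 |
| $\gamma_n$ | −0.108 | 0.019 | 0.108 |

**Corollary 1 (Effects of $n$ and $\ell$).** *Under the conditions of Theorem 1, the following statements hold.*

*(i) (Accuracy) $\Delta_{M,\ell}\le C(\ell^3/M)^{1/2}$.*

*(ii) (Sharpness) Suppose $\gamma_n\ne0$, as is the case for $n=3,4,5$. There are $c>0$ and $\ell_0$ such that $\Delta_{M,\ell}\ge c(\ell^3/M)^{1/2}$ for $\ell\ge\ell_0$. Hence, for $q\in(0,1)$,*
$$
\max_{2\le\ell\le M^q}\Delta_{M,\ell}\to0\quad\Longleftrightarrow\quad q<\tfrac13 .
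$$

*(iii) (Validity at the cap) If $n=3$, then*
$$
\mathsf P(\hat p\le\alpha)\le(1+C\ell M^{-1/2})\alpha\qquad\text{for all }\alpha\in(0,1/2].
$$

The bounds are uniform in $\ell$, so $\ell$ may depend on $\alpha$, as it does in the rule of Ma and Chan (2026). With their cap and $n=3$, the size is at most $(1+CM^{-1/6})\alpha$ at every level $\alpha\le1/2$.

The order $n$ has no first-order effect on the test, but it determines the sign of the cubic term. Under constant coefficients and $\ell=\lfloor M^{1/3}\rfloor$, the size ratio in the extreme tail tends to $e^{\gamma_n}$. This is about $0.90$, $1.02$, and $1.11$ for $n=3,4,5$.

### 3.2 Multiple testing, power, and thresholding

**Corollary 2 (Arbitrarily many tests).** *Let $n=3$ and $\alpha\le1/2$. Suppose $N$ days are tested, and every day without price jumps satisfies the conditions of Theorem 1 with the same $(A,c_0,M,\ell)$. For every $N$, each of the following is at most $(1+C\ell M^{-1/2})\alpha$:*

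1. *the familywise error rate of the Bonferroni procedure;*
2. *the false discovery rate of the Benjamini–Yekutieli procedure;*
3. *the false discovery rate of the Benjamini–Hochberg procedure, if the days are independent.*

Size control at very small levels is useful only if the test can still reject at those levels.

**Proposition 1 (Consistency at vanishing levels).** *Add a fixed, finite, nonempty set of nonzero jumps in $(0,1)$ to a price satisfying Assumption 1. Let $2\le\ell\le c_0M^{1/3}$. If $\log(1/\alpha_M)\le c\,\nu\log(M/\nu)$ for some $c<1/2$, then $\mathsf P(\hat p\le\alpha_M)\to1$.*

For $\ell=\lfloor M^{1/3}\rfloor$, the Bonferroni procedure thus detects any given jump day when $\log N\le c'M^{1/3}\log M$ with $c'<1/3$. This lies beyond the classical range $\log N=o(M^{1/3})$.

Ma and Chan (2026) also truncate squared returns at thresholds of exact order $M^{-2\varpi}$, with $0<\varpi<1/2$. Under Assumption 1, truncation changes the statistic with probability at most $2M\exp(-cM^{1-2\varpi})$, by the Gaussian tail bound. Theorem 1(ii) and Corollary 1(iii) therefore hold for their thresholded test over all $\alpha\ge\exp(-cM^{1-2\varpi}/2)$, with constants that also depend on the thresholds.

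Some lower limit on $\alpha$ is unavoidable for that test. With positive probability every summand is truncated, and its $p$-value is then zero.

## 4 Extension under leverage

We now allow volatility to be correlated with the price. Probabilities in this section are unconditional.

**Assumption 2 (Leverage).** The price is continuous, with càdlàg drift and Itô semimartingale volatility, as in Assumption S1 of Ma and Chan (2026). The bounds in Assumption 1(1) hold almost surely. The volatility is continuous, with bounded drift and diffusion coefficients. Moreover,
$$
W=\rho W^{(1)}+(1-\rho^2)^{1/2}W^{(2)},\qquad|\rho|<1,
$$
where $(W^{(1)},W^{(2)})$ is a standard planar Brownian motion in the underlying filtration, and $W^{(2)}$ is independent of $(\mu^y,\sigma,W^{(1)})$.

**Theorem 2 (Leverage).** *Under Assumption 2, for fixed $n\ge3$ and $\ell\ge2$,*
$$
\sup_{t\in\mathbb R}\left|\frac{f_T(t)}{f_\nu(t)}-1\right|\to0,\qquad\text{and hence}\qquad\Delta_{M,\ell}\to0 .
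$$

## 5 Discussion

The self-normalized test has $p$-values that are accurate in relative terms at all levels, a property that the conventional test lacks at every sample size. The cap $M^{1/3}$ is exactly where this property ends.

The results have three limitations. The expansion concerns the bipower kernel without microstructure noise, and does not describe $\ell\gg M^{1/3}$. Under leverage we obtain neither a rate nor a result for growing $\ell$. Finally, the remainder in Theorem 1 is of smaller order than $\beta_3$ only as $\ell\to\infty$. The theorem therefore does not predict the sign of the size error for a design such as $M=288$ and $\ell=6$, where Ma and Chan (2026) observe mild over-rejection.

---

# Supplementary Material

Section S1 computes the cumulants of the statistics. Section S2 controls their moment generating function at complex arguments. Section S3 combines these estimates to prove the main results.

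Unless stated otherwise, the conditions of Theorem 1 hold and $M$ is large. Constants $c,C>0$ depend only on $(n,A,c_0)$ and may change between lines. We write $\|\cdot\|$ for the Euclidean norm, and $z\cdot w=\sum_kz_kw_k$ without complex conjugation.

## S1 Preliminaries

### S1.1 Representation of the statistics

The variables $X_i=M^{1/2}y_i$ are independent $\mathrm N(a_i,q_i^2)$, where $q_i^2=M\int_{(i-1)/M}^{i/M}\sigma_t^2dt$. Assumption 1 and the triangle inequality in $L^2$ give
$$
|a_i|\le AM^{-1/2},\qquad A^{-1}\le q_i\le A,\qquad\sum_{i\le M-h}(q_{i+h}-q_i)^2\le Ah .\tag{S1}
$$
Put $\mathcal I_0=\{0,1\}$ and
$$
F_{0,i}=X_i^2-\mu_1^{-2}|X_iX_{i+1}|,\qquad F_{k,i}=\mu_{2/n}^{-n}\prod_{r\in\mathcal I_k}|X_{i+r}|^{2/n}\quad(k\ge1).
$$
We call the indices of the returns *sites*, and $i+\mathcal I_k$ the *support* of $F_{k,i}$. For $k\ge1$, this support contains no two adjacent sites.

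Let $U_0=M\hat\theta$ and $U_k=MQ_k$. Define $Y=(Y_0,\ldots,Y_\ell)$ by
$$
Y_0=\frac{U_0}{(M\sigma_g^2v^{[4]})^{1/2}},\qquad Y_k=\frac{U_k}{(M\lambda_\perp v^{[4]})^{1/2}} .
$$
Let $\mathbb V'\subset\mathbb R^\ell$ be the space of vectors whose coordinates sum to zero. The space $\mathbb V=\mathbb R\times\mathbb V'$ has dimension $\ell$. We write its elements as $z=(z_0,z')$ and put $e_0=(1,0)$.

Let $S$ be the orthogonal projection of $Y$ on $\mathbb V$, and let $m=\mathsf ES'$. Then
$$
T=\nu^{1/2}S_0/\|S'\|,\qquad u(T)=S_0/\|S\|,\qquad\beta_2=\|m\|^2/2 .
$$
Finally, $\kappa_r(z^1,\ldots,z^r)$ denotes the joint cumulant of $z^1\cdot Y,\ldots,z^r\cdot Y$, and $\kappa_r[z]=\kappa_r(z,\ldots,z)$.

**Remark S1 (Semimartingale volatility).** After localization, the volatility of Ma and Chan (2026) is the sum of a process of finite variation and a martingale $G$ with $d\langle G\rangle_t\le C\,dt$. The first part satisfies Assumption 1(2) pathwise. For the second, Itô's formula and the stochastic Fubini theorem give
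$$
\int_0^{1-h}(G_{t+h}-G_t)^2dt\le h[G]_1+\Xi_h,\qquad
\Xi_h=2\int_0^1\int_{(s-h)^+}^{s\wedge(1-h)}(G_{s-}-G_t)\,dt\,dG_s .
$$
Since $\mathsf E\Xi_h^2\le Ch^3$, the series $\sum_j(2^j\Xi_{2^{-j}})^2$ converges almost surely. This proves the condition for dyadic $h$. The binary expansion of $h$ and the triangle inequality extend it to all $h$.

### S1.2 Cumulant bounds

**Lemma S1 (Cumulants).** *For $z,w,z^1,\ldots,z^r\in\mathbb V$ and $3\le r\le23$:*

*(i) $|\mathsf ES_0|\le CM^{-1/2}$ and $\|m\|^2\le C\ell^3/M$.*

*(ii) $|\kappa_2(z,w)-z\cdot w|\le C(\ell/M)\|z\|_1\|w\|_1$.*

*(iii) $|\kappa_r(z^1,\ldots,z^r)|\le CM^{1-r/2}\|z^1\|\,\|z^2\|\prod_{s\ge3}\|z^s\|_1$.*

*Proof.* Define $F^\circ_{k,i}$ as $F_{k,i}$ evaluated on i.i.d. standard normal variables $(Z_i)_{i\in\mathbb Z}$. Put
$$
\mathcal K(k_1,\ldots,k_r)=\sum_{h_2,\ldots,h_r\in\mathbb Z}\operatorname{cum}(F^\circ_{k_1,0},F^\circ_{k_2,h_2},\ldots,F^\circ_{k_r,h_r}).
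$$
A summand vanishes unless the overlap graph of the $r$ supports is connected. Each support has at most $n$ sites. Hence only a bounded number of shifts contribute, and they satisfy $|h_s|\le rK$. We first show that, uniformly in the indices and for $1\le r\le23$,
$$
\operatorname{cum}(U_{k_1},\ldots,U_{k_r})=Mv^{[2r]}\mathcal K(k_1,\ldots,k_r)+O(\ell).\tag{S2}
$$

Let $i$ be the position of the first term. Positions within $2rK$ of either end of the sample contribute $O(\ell)$. At any other position, expanding cumulants in moments gives a bounded number of products $\prod_j\mathsf E|X_{i+t_j}|^{p_j}$, with $\sum_jp_j=2r$ and $|t_j|\le C\ell$.

The likelihood ratio of $|Z+a|$ to $|Z|$ is $e^{-a^2/2}\cosh(ax)$. Thus $\mathsf E|X_i|^p=\mu_pq_i^p+O(M^{-1})$. Also,
$$
\prod_jq_{i+t_j}^{p_j}=\sum_j\frac{p_j}{2r}q_{i+t_j}^{2r}+O\Big\{\sum_j(q_{i+t_j}-q_i)^2\Big\},
$$
because the product and the sum agree to first order at equal arguments. By (S1), summing over $i$ gives $\sum_iq_i^{2r}+O(\ell)$.

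A Taylor expansion of $x^r$ about $q_i^2$ on each sampling interval gives
$$
\Big|\sum_iq_i^{2r}-Mv^{[2r]}\Big|\le CM^2\int_0^{1/M}\!\int_0^{1-h}(\sigma_{t+h}-\sigma_t)^2dt\,dh\le C .
$$
This proves (S2). For $\mathsf EU_0$, only adjacent sites occur, so the remainder is $O(1)$.

Since $\mathcal K(0)=0$ and $\mathcal K(k)=1$ for $k\ge1$, item (i) follows. Proposition S2 of Ma and Chan (2026) states that $\mathcal K(0,0)=\sigma_g^2$, and that $\mathcal K(0,k)$ and $\mathcal K(j,k)-\lambda_\perp\mathbb 1(j=k)$ are constant over $j,k\ge1$. This gives (ii).

For (iii), fix $k_3,\ldots,k_r$ and consider $(j,k)\mapsto\mathcal K(j,k,k_3,\ldots,k_r)$ on $\{1,\ldots,\ell\}^2$. Label the arguments of the $r$ kernels. The site assigned to each argument is an affine function of $(j,k,h_2,\ldots,h_r)$.

The cumulant depends only on the partition $\mathcal A$ of the arguments into groups sharing a site. Call its value $b(\mathcal A)$. This is defined for every partition, by assigning independent standard normal variables to the groups. It vanishes unless $\mathcal A$ connects all $r$ kernels.

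By Möbius inversion, $b(\mathcal A)=\sum_{\mathcal A'\text{ refines }\mathcal A}\tilde b(\mathcal A')$, where $\tilde b$ is bounded and also vanishes on partitions that do not connect the kernels. Therefore
$$
\mathcal K(j,k,k_3,\ldots,k_r)=\sum_{\mathcal A'}\tilde b(\mathcal A')\,\#\{h:\text{the arguments in each group of }\mathcal A'\text{ share a site}\}.
$$
For a connecting $\mathcal A'$, the equations along a spanning tree determine $h$ as an integer-valued affine function of $(j,k)$. The remaining equations are affine in $(j,k)$. Each count is thus the indicator of an affine subspace of $\mathbb R^2$, possibly empty.

The whole plane and lines parallel to an axis contribute zero when paired with two vectors in $\mathbb V'$. Every other indicator has at most one nonzero entry in each row and column, so its operator norm is at most one.

The same argument shows that $j\mapsto\mathcal K(j,0,k_3,\ldots,k_r)$ is bounded, and constant outside a bounded number of points. Consequently,
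$$
\Big|\sum_{j,k=0}^\ell z^1_jz^2_k\,\mathcal K(j,k,k_3,\ldots,k_r)\Big|\le C\|z^1\|\,\|z^2\| .
$$
Summing over $k_3,\ldots,k_r$ bounds the main term of (S2) as required. The remainder contributes at most $C\ell M^{-r/2}\prod_s\|z^s\|_1$. This is also within the bound, since $\|z\|_1\le C\ell^{1/2}\|z\|$ and $\ell^2\le M$. ∎

### S1.3 Evaluation of $\gamma_n$

Let $B$ be the symmetric operator on $\mathbb V'$ that represents $\kappa_3(e_0,\cdot,\cdot)$.

**Lemma S2 (Cubic coefficient).**
$$
\nu^{3/2}\kappa_3[e_0]-3\nu^{1/2}\operatorname{tr}B=6\beta_3+O(\ell M^{-1/2}).
$$

*Proof.* Put $V_i=|Z_i|/\mu_1-1$ and $H_i=Z_i^2-1-2V_i$. Then
$$
F^\circ_{0,i}=H_i-V_iV_{i+1}+(V_i-V_{i+1}),
$$
and the last term cancels in every sum over shifts. Gaussian moments give
$$
\mathsf EV^2=\tfrac\pi2-1,\quad\mathsf EV^3=2-\tfrac\pi2,\quad\mathsf EHV=3-\pi,\quad\mathsf EHV^2=2\pi-6,\quad\mathsf EH^3=16\pi-50 .
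$$
Since $H_i$ and $V_i$ are centered,
$$
\mathcal K(0,0,0)=\mathsf EH^3-6(\mathsf EHV)^2+6\,\mathsf E(HV^2)\,\mathsf EV^2-(\mathsf EV^3)^2=\kappa_* .\tag{S3}
$$

We next compute the trace of $\mathcal K(0,\cdot,\cdot)$ on $\mathbb V'$. Tilt the law of each $Z_i$ by $e^{\varepsilon H_i}$, and let $m_s$ be the $s$th moment of $|Z|^{2/n}/\mu_{2/n}$ under the tilted law. The contribution of the $H_i$ to $\mathcal K(0,j,k)$ is the derivative at $\varepsilon=0$ of
$$
\sum_h\operatorname{Cov}_\varepsilon(F^\circ_{j,0},F^\circ_{k,h}).
$$
Two supports sharing $s$ sites contribute $m_1^{2n}\{(m_2/m_1^2)^s-1\}$. By the overlap counts in the proof of Proposition S2 of Ma and Chan (2026), the cases $j=k$ and $j\ne k$ differ only in that one overlap of size $n$ replaces overlaps of sizes $n-1$ and $1$. The sum is therefore a constant plus
$$
\mathbb 1(j=k)\,(m_2-m_1^2)(m_2^{n-1}-m_1^{2n-2}).
$$
At $\varepsilon=0$, we have $(m_1,m_2)=(1,\eta)$, with derivatives $D(2/n)$ and $\eta D(4/n)$. The derivative of the displayed product is $\lambda_\perp\tau_n$.

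It remains to treat $\operatorname{cum}(V_0V_1,F^\circ_{j,h},F^\circ_{k,h'})$. This vanishes unless one support contains site $0$ and the other contains site $1$. There are exactly $2n^2$ such placements. When the two supports are disjoint, the cumulant does not depend on $(j,k)$ or on the placement.

The supports can meet only if
$$
\epsilon(j+1)+\epsilon'(k+1)\equiv1\pmod L\quad\text{for some }\epsilon,\epsilon'\in\{0,\pm1\}.
$$
This holds for $O(\ell)$ pairs, of which $O(1)$ have $j=k$. Hence
$$
\sum_{j=1}^\ell\mathcal K(0,j,j)-\frac1\ell\sum_{j,k=1}^\ell\mathcal K(0,j,k)=\nu\lambda_\perp\tau_n+O(1).\tag{S4}
$$
Put $\varrho=v^{[6]}/(v^{[4]})^{3/2}$. Equations (S2)–(S4) give
$$
\kappa_3[e_0]=\frac{\varrho\kappa_*}{\sigma_g^3M^{1/2}}+O(\ell M^{-3/2}),\qquad
\operatorname{tr}B=\frac{\nu\varrho\tau_n}{\sigma_gM^{1/2}}+O(M^{-1/2}),
$$
which proves the lemma. ∎

## S2 The moment generating function

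Write $\mathcal M(z)=\mathsf Ee^{z\cdot Y}$.

### S2.1 Cumulants of large order

**Lemma S3 (Zero-free region).** *There is $c_1>0$ such that $\mathcal M$ is holomorphic and nonzero on $\{z\in\mathbb C^{1+\ell}:\|z\|_1<c_1M^{1/2}\}$. For all $r\ge1$,*
$$
|\kappa_r[z]|/r!\le CM\{\|z\|_1/(c_1M^{1/2})\}^r .
$$

*Proof.* Write $z\cdot Y=\sum_I\phi_I$ as a sum of monomials indexed by their supports $\{i\}$, $\{i,i+1\}$, and $i+\mathcal I_k$. By the arithmetic–geometric mean inequality,
$$
|\phi_I|\le J_I\sum_{v\in I}X_v^2,\qquad J:=\max_v\sum_{I\ni v}J_I\le C\|z\|_1M^{-1/2}.
$$
For small $c_1$, the function $\mathcal M$ is therefore holomorphic on the stated domain, and $|\mathcal M|\le e^{CM}$ there.

Expand $\prod_I\{1+(e^{\phi_I}-1)\}$ and factor the expectation over connected components. For a connected collection $\mathcal C$ of supports, let $\overline{\mathcal C}$ be their union and put
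$$
w(\mathcal C)=\mathsf E\prod_{I\in\mathcal C}(e^{\phi_I}-1).
$$
Then $\mathcal M(z)$ is the sum of $\prod w(\mathcal C)$ over families of collections with pairwise disjoint unions. The theorem of Kotecký and Preiss (1986) states that such a sum is nonzero if
$$
\sum_{\mathcal C:\,i\in\overline{\mathcal C}}|w(\mathcal C)|\,e^{|\overline{\mathcal C}|}\le1\quad\text{for every site }i.\tag{S5}
$$

To check (S5), call $s=(v,\mathcal D)$ a *star* if $\mathcal D$ is a nonempty collection of supports containing the site $v$. Let $\bar s$ be their union, and put $\omega(s)=\mathsf E\prod_{I\in\mathcal D}(e^{J_IX_v^2}-1)$. We have
$$
|e^{\phi_I}-1|\le\sum_{\varnothing\ne I'\subset I}\ \prod_{v\in I'}(e^{J_IX_v^2}-1).
$$
Multiply over $I\in\mathcal C$ and group the factors by $v$. Each choice of the subsets $I'$ gives a connected family of stars with distinct centers. This family determines both $\mathcal C$ and the choice. By independence, the left side of (S5) is at most the sum of $\prod_s\omega(s)e^{|\bar s|}$ over nonempty connected families of stars covering $i$.

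Restrict that sum to families of at most $p$ stars, and let $N_p$ be one plus its maximum over $i$. We show by induction that $N_p\le2$, starting from $N_0=1$.

Remove from a family all stars covering $i$. Each remaining component has at most $p-1$ stars and meets a removed star at some site. Attach it to one such pair of a star and a site. Distinct components receive distinct pairs, so
$$
N_p\le\max_i\prod_{s:\,i\in\bar s}\{1+\omega(s)(eN_{p-1})^{|\bar s|}\}\le\max_i\exp\Big\{\sum_{s:\,i\in\bar s}\omega(s)(2e)^{|\bar s|}\Big\}.
$$
Put $b=(2e)^n$, and note that $1+b(e^x-1)\le e^{bx}$ for $x\ge0$. The last sum is at most
$$
\sum_{I\ni i}\sum_{v\in I}\mathsf E\{b(e^{J_IX_v^2}-1)e^{bJX_v^2}\}\le nbJ\max_v\mathsf E\{X_v^2e^{(b+1)JX_v^2}\}.
$$
This is at most $\log2$ for small $c_1$, which proves (S5).

The domain is convex, so $\log\mathcal M$ has a holomorphic branch vanishing at zero. Its real part is at most $CM$. The Borel–Carathéodory bound for the Taylor coefficients of $\zeta\mapsto\log\mathcal M(\zeta z)$ completes the proof. ∎

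Let $z\in\mathbb V+\mathrm i\mathbb V$ with $\|z\|\le2M^{1/4}$. Then $\|z\|_1M^{-1/2}\le CM^{-1/12}$, so the cumulants of order at least $24$ contribute $O(M^{-1})$ in total. Therefore
$$
\log\mathcal M(z)=\tfrac12z\cdot z+m\cdot z'+\mathcal P(z)+O(M^{-1}),\tag{S6}
$$
where
$$
\mathcal P(z)=z_0\mathsf ES_0+\tfrac12(\kappa_2[z]-z\cdot z)+\sum_{r=3}^{23}\frac{\kappa_r[z]}{r!}.
$$
On the same set, Lemma S1 and $\ell^3\le CM$ give
$$
\|\nabla\mathcal P(z)\|\le C(\ell/M)^{1/2}(1+\|z\|^2).\tag{S7}
$$

### S2.2 Decay in imaginary directions

The key observation is that $Y$ is a polynomial in the variables $|X_i|^{1/n}$, and that these variables are log-concave.

We use Theorem 5.1 of Kosov (2018), which builds on Carbery and Wright (2001). Let $f$ be a polynomial of degree $d$ in a log-concave random vector of any dimension, with standard deviation $s_f$. The theorem states that
$$
s_f^{1/d}\,\mathsf E\varphi'(f)\le C(d)\|\varphi'\|_\infty^{1-1/d}
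$$
for every $\varphi\in C_b^\infty$ with $\|\varphi\|_\infty\le1$.

Taking $\varphi$ to be a shifted sine gives $|\mathsf Ee^{\mathrm if}|\le C(d)s_f^{-1/d}$. In particular, the characteristic function of $f/s_f$ has modulus at most $1/2$ outside an interval $[-b,b]$ depending only on $d$. Inside this interval, Cramér's inequality bounds its modulus by $1-3t^2/(32b^2)$ (Petrov, 1975, Ch. I). Together these bounds give
$$
|\mathsf Ee^{\mathrm if}|\le(1+\operatorname{Var}f)^{-c}\qquad(d\le2n).\tag{S8}
$$

Call the sets $\{4Kj+1,\ldots,4Kj+2K\}$ contained in $\{1,\ldots,M\}$ *blocks*.

**Lemma S4 (Characteristic function).** *Compute $Y$ from any independent $X_1,\ldots,X_M$ such that each $|X_i|^{1/n}$ is log-concave, with a constant $v^{[4]}\in[A^{-4},A^4]$. For a block $\mathcal B$, put*
$$
\zeta_{\mathcal B}=\min_{i\in\mathcal B}\min\{1,\operatorname{Var}|X_i|,\operatorname{Var}|X_i|^{2/n}\}^n .
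$$
*Then, for $\xi\in\mathbb V$,*
$$
|\mathsf Ee^{\mathrm i\xi\cdot Y}|\le\prod_{\mathcal B}(1+\zeta_{\mathcal B}\,\ell\|\xi\|^2/M)^{-c}.
$$

*Proof.* Let $f=\xi\cdot Y$, and let $f_{\mathcal B}$ be the sum of its monomials that meet $\mathcal B$. The different $f_{\mathcal B}$ involve disjoint sets of sites. Let $\tilde f_{\mathcal B}$ be obtained by resampling the variables in $\mathcal B$. Conditioning on the variables outside all blocks and applying the Cauchy–Schwarz inequality gives
$$
|\mathsf Ee^{\mathrm if}|\le\prod_{\mathcal B}\{\mathsf Ee^{\mathrm i(f_{\mathcal B}-\tilde f_{\mathcal B})}\}^{1/2}.
$$

The variance of $f_{\mathcal B}-\tilde f_{\mathcal B}$ is twice the sum of the variances of the Hoeffding components of $f$ whose index sets meet $\mathcal B$. Consider $I=i+\mathcal I_k$, where $0\le k\le\ell$ and $i$ is among the first $K$ sites of $\mathcal B$. These sets are distinct, and exactly one monomial has a support containing $I$. The component indexed by $I$ thus has variance at least $c\zeta_{\mathcal B}\xi_k^2/M$. Hence
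$$
\operatorname{Var}(f_{\mathcal B}-\tilde f_{\mathcal B})\ge c\zeta_{\mathcal B}\,\ell\|\xi\|^2/M .
$$
Now apply (S8), together with $1+cx\ge(1+x)^c$ for $0<c\le1$. ∎

**Lemma S5 (Tilted characteristic function).** *For $h,\xi\in\mathbb V$ with $\|h\|\le M^{1/4}$,*
$$
|\mathcal M(h+\mathrm i\xi)|\le Ce^{C\|h\|^2}(1+\ell\|\xi\|^2/M)^{-cM/\ell}.
$$
*Consequently, for $0\le r\le M^{1/4}$,*
$$
\int_{\|\xi\|\ge r}|\mathcal M(h+\mathrm i\xi)|\,d\xi\le C^\ell e^{C\|h\|^2-cr^2}.\tag{S9}
$$

*Proof.* The density of $|X_i|^{1/n}$ is proportional to $x^{n-1}\exp\{-g(x^n/q_i)\}$, where
$$
g(v)=v^2/2-\log\cosh(a_iv/q_i).
$$
Since $|a_i|\le q_i$, the function $g$ is convex and nondecreasing on $[0,\infty)$. The density is therefore log-concave. Also $\zeta_{\mathcal B}\ge c$, and there are at least $cM/\ell$ blocks. Lemma S4 gives
$$
|\mathcal M(\mathrm i\xi)|\le\psi(\xi):=(1+\ell\|\xi\|^2/M)^{-cM/\ell}.
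$$

Apply Hadamard's three-lines theorem to
$$
w\mapsto\mathcal M(wh+\mathrm i\xi)\,\mathcal M(wh-\mathrm i\xi),\qquad0\le\operatorname{Re}w\le2 .
$$
At $w=\mathrm is$, one of $\|sh\pm\xi\|$ is at least $\|\xi\|$, so the modulus is at most $\psi(\xi)$. On $\operatorname{Re}w=2$, it is at most $\mathcal M(2h)^2$. Evaluating at $w=1$ gives
$$
|\mathcal M(h+\mathrm i\xi)|\le\mathcal M(2h)^{1/2}\psi(\xi)^{1/4}.
$$
By (S6) and (S7), $\log\mathcal M(2h)\le C(1+\|h\|^2)$. This proves the first assertion.

For (S9), split the decaying factor into two equal factors. One is at most $e^{-cr^2}$ on $\|\xi\|\ge r$, because $r^2\le M/\ell$. The other has integral
$$
(\pi M/\ell)^{\ell/2}\,\frac{\Gamma(cM/\ell-\ell/2)}{\Gamma(cM/\ell)}\le C^\ell,
$$
because $\ell^2=o(M)$. ∎

## S3 Proofs of the main results

### S3.1 Averaging over directions

Fix $u\in(-1,1)$. Let $R\sim\chi_\ell$, let $\Omega$ be uniform on the unit sphere of $\mathbb V'$, and let $\xi$ be standard Gaussian on $\mathbb V$, all independent. Put
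$$
x=R\big(u,(1-u^2)^{1/2}\Omega\big),\qquad z=x+\mathrm i\xi .
$$
Let $r_j^2=C_j(\ell+\log M)$ for constants $C_2\ge C_1$, and define $\mathcal G=\{R\le r_1,\|\xi\|\le r_2\}$. We take the constants large enough that $\mathsf P(\mathcal G^c)\le M^{-1}$.

**Lemma S6 (Averages).** *For any such fixed $C_1,C_2$, uniformly in $u$:*

*(i) $\|\mathcal P(z)-\beta_3u^3\|_{L^2}\le C\ell M^{-1/2}$.*

*(ii) $\mathsf E\{e^{4\operatorname{Re}\mathcal P(z)}\mathbb 1_{\mathcal G}\}\le C$.*

*(iii) $\mathsf Ee^{m\cdot z'}=e^{-\beta_2u^2}+O(\ell^2/M)$ and $\mathsf Ee^{4m\cdot x'}\le C$.*

*Proof.* **(i)** In every fixed $L^p$, we have $z_0=\nu^{1/2}u+O(1)$ and $R^2/\nu=O(1)$.

Let $G$ be standard Gaussian on $\mathbb V'$, independent of $\xi$. It has the law of $\chi_\nu\Omega$, and $\mathsf E\chi_\nu^{2j}\ge\nu^j$. By homogeneity, any multilinear form $\mathsf T$ of bounded order satisfies
$$
\|z_0^a\,\mathsf T(x',\ldots,x',\xi',\ldots,\xi')\|_{L^2}\le C\ell^{a/2}\|\mathsf T(G,\ldots,G,\xi',\ldots,\xi')\|_{L^2}\tag{S10}
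$$
for $0\le a\le23$.

Let $\pi_k$ be the projection of the $k$th coordinate vector on $\mathbb V'$. Then $\|\pi_k\|_1\le2$, and $G$ has the law of $\sum_kZ_k\pi_k$. If $\mathsf T$ has order $b$, Wick's formula bounds the last norm in (S10) by
$$
C\ell^{b/2}\max|\mathsf T(\pi_{k_1},\ldots,\pi_{k_b})|.
$$
Lemma S1 now shows that the linear term of $\mathcal P(z)$ is $O\{(\ell/M)^{1/2}\}$ in $L^2$. The quadratic term and all terms of order $r\ge4$ are $O(\ell^2/M)$.

The remaining term is one sixth of
$$
\kappa_3[z]=z_0^3\kappa_3[e_0]+3z_0^2\kappa_3(e_0,e_0,z')+3z_0\,z'\cdot Bz'+\kappa_3[z'] .
$$
We treat the four parts in order, with errors measured in $L^2$.

The first is $\nu^{3/2}u^3\kappa_3[e_0]+O(\ell M^{-1/2})$. The second is $O(\ell M^{-1/2})$ by (S10), because the functional $\kappa_3(e_0,e_0,\cdot)$ has norm at most $CM^{-1/2}$.

For the third, Lemma S1(iii) gives $\|B\|_{\mathrm{op}}\le CM^{-1/2}$. Write $B=B_0+\nu^{-1}(\operatorname{tr}B)I$. The traceless part $B_0$ has Hilbert–Schmidt norm at most $C(\ell/M)^{1/2}$, so it contributes $O(\ell M^{-1/2})$ by (S10). Moreover, in $L^4$,
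$$
z'\cdot z'=(1-u^2)R^2-\|\xi'\|^2+2\mathrm i\,x'\cdot\xi'=-\nu u^2+O(\nu^{1/2}).
$$
The third part is therefore $-3\nu^{1/2}u^3\operatorname{tr}B+O(\ell M^{-1/2})$.

For the fourth, put $t_{jkl}=\kappa_3(\pi_j,\pi_k,\pi_l)$. Lemma S1(iii) gives $\sum_lt_{jkl}^2\le C/M$ for every $j,k$. By (S10) and Wick's formula,
$$
\mathsf E|\kappa_3[z']|^2\le C\sum_{j,k,l}t_{jkl}^2+C\sum_l\Big(\sum_jt_{jjl}\Big)^2\le C\ell^2/M .
$$
Lemma S2 now gives (i).

**(ii)** If $\ell\le\log M$, then (S7) shows that $\mathcal P(z)$ is bounded on $\mathcal G$. Otherwise $r_2^2\le C\ell$, and (S7) gives $\|\nabla\mathcal P\|\le C(\ell^3/M)^{1/2}\le C$ on the ball of radius $2r_2$.

In the second case, define $\widetilde{\mathcal P}$ as $\operatorname{Re}\mathcal P(z)$, with $R$ replaced by $R\wedge r_1$ and $\xi$ replaced by its projection on the ball of radius $r_2$. This function is $C$-Lipschitz in $(R,\xi)$ and $C\ell^{1/2}$-Lipschitz in $\Omega$. Gaussian and spherical concentration (Ledoux, 2001) yield
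$$
\mathsf Ee^{4|\widetilde{\mathcal P}-\mathsf E\widetilde{\mathcal P}|}\le C .
$$
By (i), $|\widetilde{\mathcal P}|\le C$ with probability at least $1/2$. Hence $|\mathsf E\widetilde{\mathcal P}|\le C$, and (ii) follows.

**(iii)** For $w\in\mathbb V'$,
$$
\mathsf Ee^{R\,w\cdot\Omega}=\sum_{j\ge0}\frac{(\|w\|^2/2)^j}{j!}\,\frac{\mathsf E\chi_{\nu+1}^{2j}}{\mathsf E\chi_\nu^{2j}} .
$$
The moment ratio lies in $[1,(1+1/\nu)^j]$. The sum therefore lies between $e^{\|w\|^2/2}$ and $e^{(1+1/\nu)\|w\|^2/2}$. Apply this with $w=(1-u^2)^{1/2}m$ and with $4w$. Both claims then follow from $\mathsf Ee^{\mathrm im\cdot\xi'}=e^{-\beta_2}$ and Lemma S1(i). ∎

### S3.2 The uniform expansion

*Proof of Theorem 1.* Item (iii) is contained in Lemma S1(i).

**(Density)** By Lemma S5, $S$ has a continuous density $f_S$ on $\mathbb V$. For $\|h\|\le M^{1/4}$, Fourier inversion gives
$$
f_S(x)=(2\pi)^{-\ell}\int_{\mathbb V}e^{-(h+\mathrm i\xi)\cdot x}\mathcal M(h+\mathrm i\xi)\,d\xi .\tag{S11}
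$$
Using (S9) with $r=0$ and optimizing over $h$ parallel to $x$, we obtain
$$
f_S(x)\le C^\ell\exp\{-c\min(\|x\|^2,M^{1/4}\|x\|)\}.\tag{S12}
$$

Let $\phi$ be the standard Gaussian density on $\mathbb V$. Under $\phi$, the statistic $T$ has law $t_\nu$. Conditionally on $T=t$, the vector has the law of $x$ in Section S3.1, with $u=u(t)$. Therefore
$$
\frac{f_T(t)}{f_\nu(t)}=\mathsf E\,\frac{f_S(x)}{\phi(x)}.\tag{S13}
$$

The bound (S12) is radial. Hence the contribution of $\{R>r_1\}$ to (S13) is at most the integral of that bound over $\{\|x\|>r_1\}$. Since $r_1$ and $\ell^{1/2}$ are at most $M^{1/4}$, this integral is at most $C^\ell e^{-cr_1^2}$. Choose $C_1$ so that it is at most $M^{-1}$.

For $\|x\|\le r_1$, take $h=x$ in (S11). This gives
$$
\frac{f_S(x)}{\phi(x)}=\int_{\mathbb V}e^{-z\cdot z/2}\mathcal M(z)\,\phi(\xi)\,d\xi,\qquad z=x+\mathrm i\xi .
$$
By (S9), the region $\|\xi\|>r_2$ contributes at most $C^\ell e^{Cr_1^2-cr_2^2}$. Choose $C_2$ so that this is also at most $M^{-1}$. Then (S6) gives
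$$
\frac{f_T(t)}{f_\nu(t)}=\mathsf E\big\{e^{m\cdot z'+\mathcal P(z)+O(1/M)}\mathbb 1_{\mathcal G}\big\}+O(M^{-1}).
$$

Use $|e^a-e^b|\le|a-b|(e^{\operatorname{Re}a}+e^{\operatorname{Re}b})$, Hölder's inequality with exponents $(2,4,4)$, and Lemma S6. They show that replacing $\mathcal P(z)+O(1/M)$ by $\beta_3u^3$ changes the expectation by $O(\ell M^{-1/2})$. Removing $\mathbb 1_{\mathcal G}$ afterwards costs $O(M^{-1/2})$. Lemma S6(iii) now proves (i).

**(Size)** Let $\tilde u$ be the image of a $t_\nu$ variable under $u(\cdot)$, and put $g(u)=\exp(\beta_3u^3-\beta_2u^2)$. By (i),
$$
\mathsf P(\hat p\le\alpha)/\alpha=\mathsf E\{g(\tilde u)\mid\tilde u>u_\alpha\}+O(\ell M^{-1/2}).
$$
The function $g$ is $C(\ell^3/M)^{1/2}$-Lipschitz on $[-1,1]$, which settles the case $\nu=1$.

For $\nu\ge2$, the density of $\tilde u$ is proportional to $(1-u^2)^{\nu/2-1}$ and is log-concave. Its mean residual life is thus nonincreasing. Since $u_\alpha\ge0$,
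$$
\mathsf E(\tilde u-u_\alpha\mid\tilde u>u_\alpha)\le\mathsf E|\tilde u|\le\ell^{-1/2}.
$$
This proves (ii). ∎

### S3.3 Consequences for testing

*Proof of Corollary 1.* Theorem 1(i) and (iii) give $|f_T/f_\nu-1|\le C(\ell^3/M)^{1/2}$, which proves (i).

For (ii), put $P(u)=\beta_3u^3-\beta_2u^2$. Since $P(1)-4P(1/2)=\beta_3/2$, we have $\sup_{[0,1)}|P|\ge|\beta_3|/10$. The polynomial $P$ is bounded by $C$ on $[0,1]$, and $u_\alpha$ ranges over $[0,1)$. Theorem 1(ii) therefore gives
$$
\Delta_{M,\ell}\ge(c-C\ell^{-1/2})(\ell^3/M)^{1/2}.
$$
Taking $\ell=\lfloor M^{1/3}\rfloor$ proves that $q<1/3$ is necessary, and (i) proves that it is sufficient.

Item (iii) follows from Theorem 1(ii), because $\gamma_3<0$ and $\beta_2\ge0$. ∎

*Proof of Corollary 2.* The union bound and the false discovery bounds of Benjamini and Hochberg (1995) and Benjamini and Yekutieli (2001) use the null marginal laws only through $\mathsf P(\hat p\le x)\le x$ for $x\le\alpha$. Each bound is linear in that inequality. Corollary 1(iii) supplies it with the factor $1+C\ell M^{-1/2}$. ∎

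*Proof of Proposition 1.* For the continuous part of the price, Lemma S1 gives $\hat\theta=O_P(M^{-1/2})$ and $\mathsf E\|S'\|^2\le C\nu$. Hence $\hat V=O_P(M^{-1/2})$.

For large $M$, no summand contains two jumps. Each jump changes at most $n$ summands of each $Q_k$, and each change is $O(M^{-(n-1)/n})$ in $L^2$. Thus $\hat V$ remains $O_P(M^{-1/2})$, while $\hat\theta$ converges in probability to the positive sum of squared jumps.

For $t\ge0$,
$$
1-F_\nu(t)\le\mathsf E\exp\{-t^2\chi_\nu^2/(2\nu)\}=(1+t^2/\nu)^{-\nu/2}.
$$
It follows that $\log(1/\hat p)\ge(\nu/2)\{\log(M/\nu)-O_P(1)\}$, which proves the claim. ∎

### S3.4 Leverage

*Proof of Theorem 2.* Constants may now depend on $\ell$ and on the model. By Theorem 2 of Ma and Chan (2026), $S$ converges in law to the standard Gaussian distribution on $\mathbb V$. We strengthen this convergence using a Fourier bound and moment bounds.

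**Fourier bound.** Given $(\mu^y,\sigma,W^{(1)})$, we can write $X_i=a_i+s_iZ_i$, where the $Z_i$ are i.i.d. standard normal and $c\le s_i\le C$. On an extension, write $Z_i=R_iE_i$, where $R_i\sim\chi_3$ and $E_i$ is independent of $R_i$ and uniform on $[-1,1]$.

Condition also on all $R_i$ and on the signs of all $X_i$. The $|X_i|$ are then independent and uniform on intervals. Their lengths $d_i$ and upper endpoints $b_i$ satisfy
$$
d_i\ge\min(2s_iR_i,|X_i|),\qquad b_i\le|a_i|+s_iR_i .
$$
The conditional density of $|X_i|^{1/n}$ is proportional to $x^{n-1}$ on an interval, so it is log-concave. For $0<p\le1$, the derivative of $x^p$ on $(0,b_i]$ is at least $p/(1+b_i)$. Lemma S4 therefore applies conditionally, with
$$
\zeta_{\mathcal B}\ge c\min_{i\in\mathcal B}\{d_i/(1+b_i)\}^{2n}.
$$

Let $\mathsf E_{\mathcal B}$ denote expectation given the history of $(\mu^y,\sigma,W^{(1)},W^{(2)})$ and the $R_i$ up to the start of $\mathcal B$. Under this conditioning, for $i\in\mathcal B$, the variable $a_i$ has bounded moments, $R_i$ has law $\chi_3$, and $X_i$ has a bounded density. The Cauchy–Schwarz inequality gives $\mathsf E_{\mathcal B}\zeta_{\mathcal B}^{-1/(8n)}\le C$.

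It follows that, for some $c'>0$,
$$
\mathsf E_{\mathcal B}(1+\zeta_{\mathcal B}s)^{-c}\le(1+s)^{-c'}\qquad\text{for all }s\ge0 .
$$
For large $s$, use the negative moment. For bounded $s$, use that $\zeta_{\mathcal B}$ exceeds a positive constant with conditional probability at least $1/2$.

Each $\zeta_{\mathcal B}$ is known at the end of its block. Successive conditioning thus yields
$$
|\mathsf Ee^{\mathrm i\xi\cdot S}|\le(1+\|\xi\|^2/M)^{-cM}.
$$
The right side is nonincreasing in $M$. By Fourier inversion and dominated convergence, $f_S\to\phi$ uniformly, and $\|\nabla f_S\|_\infty\le C$ for large $M$.

**Moment bounds.** For $i\le j<i+K$, the variable $X_j$ differs from
$$
M^{1/2}\sigma_{(i-1)/M}(W_{j/M}-W_{(j-1)/M})
$$
by $O(M^{-1/2})$ in every $L^r$, conditionally on $\mathcal F_{(i-1)/M}$. For $0<p\le1$, we have $\big||a|^p-|b|^p\big|\le|b|^{p-1}|a-b|$, and $|Z|^{p-1}$ belongs to $L^r$ for some $r>1$. Telescoping the products and applying Hölder's inequality gives
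$$
\mathsf E(F_{k,i}\mid\mathcal F_{(i-1)/M})=\sigma_{(i-1)/M}^2\mathbb 1(k\ge1)+O(M^{-1/2}).
$$
The leading term cancels under projection on $\mathbb V$. The centered terms form $K$ interleaved martingale difference sequences with bounded moments. Burkholder's inequality gives $\sup_M\mathsf E\|S\|^r<\infty$ for every $r$.

**Conclusion.** The density $f_S$ is bounded and Lipschitz, so
$$
f_S(x)^{\ell+1}\le C\,\mathsf P(\|S\|\ge\|x\|-C).
$$
The moment bounds then give $f_S(x)\le C(1+\|x\|)^{-\ell-1}$. Together with uniform convergence, this implies
$$
\sup_{\|\omega\|=1}\int_0^\infty r^{\ell-1}|f_S(r\omega)-\phi(r\omega)|\,dr\to0 .
$$
The theorem follows from (S13). ∎
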